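\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\ball}{\mathsf{ball}}
\newcommand{\cover}{\mathsf{cover}}
\newcommand{\bundle}{\mathsf{bundle}}
\newcommand{\bbD}{\mathbb{D}}

\title{Distributed $k$-Center with Heavy Noise via Bundling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the distributed $k$-center problem with $z$ outliers. The main theorem of Guo and Li \cite{GL18} states that $m$ machines can find a $24(1+\epsilon)$-approximation with $(1+\epsilon)z$ outliers, using four rounds and $O(\frac{km}{\epsilon}+\frac{m\log\Delta}{\epsilon})$ words, where $\Delta$ is the aspect ratio. We give a short, self-contained proof of this theorem. Each machine computes an ordinary $k$-center solution and sends its outliers in bundles of equal size, always forming the tightest bundle first. The number of bundles is bounded by a division. A two-sentence argument shows that the same bundles work for every value of the optimum radius.
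\end{abstract}

\section{Introduction}

A single distant point can determine the cost of a $k$-center clustering, so on noisy data one allows $z$ points to be discarded. When the data is spread over many machines, a natural plan is for each machine to cluster its own points and send the centers, together with the local outliers, to a coordinator. The local outliers matter, because a point that looks isolated on one machine may belong to a large cluster on another. But sending them one at a time is too expensive when $z$ is large.

Guo and Li \cite{GL18} showed that $\Omega(z)$ bits are necessary if only $z$ points may be discarded, and that the dependence on $z$ disappears if $(1+\epsilon)z$ are allowed. Their machines use a special aggregation procedure, whose output is guaranteed to be small and accurate only when a guessed radius is at least the optimum. This raises a question:

\emph{Can the natural plan be kept, with the local outliers compressed in a way that needs no guess of the radius?}

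In this paper we show that it can, and obtain a simpler proof of their main theorem.

\subsection{Formulation of the Problem}

An instance of \emph{$(k,z)$-center} consists of a set $P$ of $n$ points with a metric $d$, and integers $k\ge1$ and $0\le z\le n$. Its optimum $L^*$ is the least radius for which $k$ balls centered in $P$ cover all but at most $z$ points.

\medskip\noindent\textbf{Bi-Criteria Approximation}\quad An $(\alpha,\beta)$-approximation is a set $C\subseteq P$ of at most $k$ centers, together with a number $L\le\alpha L^*$, such that all but at most $\beta z$ points are within distance $L$ of $C$.

\medskip\noindent\textbf{Distributed Clustering}\quad We use the model of \cite{GL18}. The input is partitioned into $P_1,\dots,P_m$, and machine $i$ holds $P_i$. Machines talk only to a coordinator, which must output $C$ and $L$. All parties know $n,k,z,m$ and $\epsilon\in(0,1]$. A point, a count or a distance takes $O(1)$ words, and the distance between two points can be computed from their descriptions. The communication cost is the total number of words sent. As in \cite{GL18}, a turn of the machines and a turn of the coordinator each count as a round.

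\subsection{Prior Work}

In the centralized setting, Charikar et al.\ \cite{CKMN01} gave a greedy $3$-approximation for $(k,z)$-center, and Chakrabarty et al.\ \cite{CGK16} reached ratio $2$ by linear programming.

In the distributed setting, Malkomes et al.\ \cite{MKCWM15} obtained a constant ratio with $O(m(k+z))$ words. Guha et al.\ \cite{GLZ17} reduced this to $\tilde O(mk+z)$ by letting the coordinator divide the outlier budget among the machines. They also removed the linear dependence on $z$, at the price of $(2+\epsilon)z$ outliers. Guo and Li \cite{GL18} lowered this to $(1+\epsilon)z$, and theirs is the only earlier argument we know for Theorem~\ref{thm:main} below. Later coresets for doubling metrics give better ratios but have size at least linear in $z$ \cite{BBM23,DHLYW23}. For $k$-means, Grunau and Rozho\v{n} \cite{GR20} achieve $(1+\epsilon)z$ outliers by sampling. Their summaries, like ours, record how far points lie from their representatives.

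Our bundling procedure comes from fair clustering. It is the version of Greedy Capture \cite{CFLM19} used by Caragiannis et al.\ \cite{CMS24}, whose analysis rests on the same observation as our Lemma~\ref{lem:bundle}.

\subsection{Our Contributions}

We give a new proof of the following theorem. We do not treat the separate result of \cite{GL18} on Euclidean $k$-median and $k$-means.

\begin{theorem}[{\cite[Theorem 1.1]{GL18}}]\label{thm:main}
In any metric of aspect ratio $\Delta$, a $(24(1+\epsilon),1+\epsilon)$-approximation for $(k,z)$-center can be computed in $4$ rounds with communication cost $O\big(\frac{km}{\epsilon}+\frac{m\log\Delta}{\epsilon}\big)$. The algorithm is deterministic, and all parties run in polynomial time.
\end{theorem}

The algorithm is as follows. The parties find the smallest scale at which the greedy algorithm of \cite{CKMN01}, run separately on each machine, leaves at most $z$ points uncovered in total. The machines cut these points into bundles of size about $\epsilon z/(km)$, which makes at most $km/\epsilon$ bundles. Every local cluster and every bundle is sent as one point with a weight and a radius. The coordinator runs the same greedy algorithm on those of small radius.

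From \cite{GL18} we keep the allowance of $\epsilon z/(km)$ lost points per machine and optimum cluster, and the final greedy step that produces the constant $24$. The opening exchange is in the spirit of \cite{GLZ17}. What is new is the use of bundles as the summary, and this simplifies the proof in two ways.

First, the size of the summary is bounded by construction. In \cite{GL18} this bound is the central lemma (Lemma 2.3 there). It needs a charging argument of its own, in addition to the one behind the greedy algorithm.

Second, the summary is valid even when the chosen scale is far below the optimum. So only one summary is ever sent, it is never rejected, and the additive communication bound follows at once. In \cite{GL18}, that bound relies on a further step which selects one guess among many. As written, that step can select a guess that fails (Appendix~\ref{app:guess}).

\medskip\noindent\textbf{Organization}\quad Section~\ref{sec:main} contains the entire proof, including the analysis of the greedy algorithm. It uses no outside result.

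\medskip\noindent\textbf{Notations}\quad Distinct points may share a location. We write $\ball_U(c,r)=\{p\in U:d(c,p)\le r\}$, and $w(S)$ for the total weight of $S$ under nonnegative weights $w$. The aspect ratio $\Delta$ is the largest distance in $P$ divided by the smallest nonzero one. A \emph{piece} is a set of points, one of which is designated its \emph{leader}. Its \emph{radius} is the largest distance from the leader to a point of the piece. Ties are broken by a fixed order.

\section{Distributed $(k,z)$-Center via Bundling}\label{sec:main}

The machines and the coordinator all use the greedy algorithm of \cite{CKMN01}, with the radii used in \cite{GL18}. The guarantee below is essentially theirs. We state it in terms of diameters and include a proof.

\begin{algorithm}[H]
\caption{$\cover(Q,w,D)$}
\begin{algorithmic}[1]
\STATE $U\gets Q$
\STATE \textbf{repeat} $k$ times, stopping early if $U=\emptyset$:
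\STATE \quad choose $c\in U$ maximizing $w(\ball_U(c,D))$
\STATE \quad remove $\ball_U(c,2D)$ from $U$, as a piece with leader $c$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:cover}
If $K_1,\dots,K_k\subseteq Q$ each have diameter at most $D$, then $\cover(Q,w,D)$ removes weight at least $w(K_1\cup\dots\cup K_k)$.
\end{lemma}

\begin{proof}
Put $K_1,\dots,K_k$ on a list, and call a point of $U$ \emph{stray} if it is in no listed set. In each iteration we strike one set off the list without increasing the stray weight. Let $B=\ball_U(c,D)$. If $B$ meets a listed set $K$, then all of $K\cap U$ is removed, and we strike $K$. Otherwise all of $B$ is stray and is removed, and we strike any listed $K$. The newly stray weight is at most $w(K\cap U)$. This is at most $w(B)$ by the choice of $c$, since $K\cap U\subseteq\ball_U(q,D)$ for every $q\in K\cap U$.

At the end every point of $U$ is stray, so $w(U)\le w(Q\setminus\bigcup_jK_j)$.
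\end{proof}

\subsection{Bundling Points}

The points that $\cover$ leaves on a machine are passed to the next procedure. It takes an integer $t\ge1$ and no radius.

\begin{algorithm}[H]
\caption{$\bundle(U,t)$}
\begin{algorithmic}[1]
\STATE \textbf{while} $|U|\ge t$: remove from $U$ a piece of exactly $t$ points with the smallest possible radius
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:bundle}
If $K\subseteq U$ has diameter at most $D$, then $\bundle(U,t)$ puts all but at most $t-1$ points of $K$ into pieces of radius at most $D$.
\end{lemma}

\begin{proof}
Any $t$ points of $K$ form a piece of radius at most $D$. So the procedure keeps removing pieces of radius at most $D$ as long as $t$ points of $K$ remain.
\end{proof}

\subsection{The Main Algorithm}

Define the bundle size and the set of scales by
\[
t=\Big\lfloor\frac{\epsilon z}{km}\Big\rfloor+1,\qquad \bbD=\{0\}\cup\{(1+\epsilon)^j:j\in\mathbb Z\}.
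\]
Let $U_i(D)$ be the set left over by $\cover(P_i,\mathbf 1,D)$, where $\mathbf 1$ denotes unit weights.

\begin{algorithm}[H]
\caption{Distributed $(k,z)$-center}\label{alg:main}
\textbf{Round 1 on machine $i$.} Send the table of the values $|U_i(D)|$, $D\in\bbD$.

\smallskip
\textbf{Round 2 on the coordinator.} Send to all machines the least $D_0\in\bbD$ with $\sum_i|U_i(D_0)|\le z$.

\smallskip
\textbf{Round 3 on machine $i$.} Send the leader, size and radius of each piece formed by $\cover(P_i,\mathbf 1,D_0)$ and by $\bundle(U_i(D_0),t)$.

\smallskip
\textbf{Round 4 on the coordinator.} Let $w$ give each leader the size of its piece, and let $Q_D$ be the set of leaders whose pieces have radius at most $2D$. Find the least $D\in\bbD$ for which $\cover(Q_D,w,5D)$ removes weight at least $n-(1+\epsilon)z$. Return the set $C$ of points chosen in that run, and $L=12D$.
\end{algorithm}

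Only a few scales need to be examined. Suppose the nonzero distances and radii known to a party range from $a$ to $b$, so that $b/a\le\Delta$. For that party, all $D<a/10$ behave like $D=0$, and all $D\ge b$ behave alike. (If it knows no nonzero distance or radius, all scales behave alike.) Hence each table and each search involves $O(\frac{1+\log\Delta}{\epsilon})$ scales, which the party determines by itself. Also, $D_0$ exists because every $U_i(D)$ is empty for large $D$.

\begin{claim}\label{clm:comm}
Algorithm~\ref{alg:main} sends $O\big(\frac{km}{\epsilon}+\frac{m\log\Delta}{\epsilon}\big)$ words.
\end{claim}

\begin{proof}
Rounds 1 and 2 take $O(m\cdot\frac{1+\log\Delta}{\epsilon})$ words. Round 3 describes at most $km+z/t\le km+km/\epsilon$ pieces, each in $O(1)$ words.
\end{proof}

\begin{claim}\label{clm:sound}
If Round 4 returns $C$ at scale $D$, then at least $n-(1+\epsilon)z$ points of $P$ are within distance $12D$ of $C$.
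\end{claim}

\begin{proof}
Each removed leader is within $10D$ of $C$, so its whole piece is within $12D$. These pieces are disjoint, and their sizes add up to the removed weight.
\end{proof}

Let $D^*$ be the least scale in $\bbD$ that is at least $2L^*$, so $D^*\le2(1+\epsilon)L^*$. The clusters $K_1,\dots,K_k$ of an optimum solution have diameter at most $D^*$. Together they contain at least $n-z$ points, which we call \emph{inliers}.

\begin{lemma}\label{lem:success}
The test in Round 4 succeeds at $D=D^*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cover} for the sets $K_j\cap P_i$, the size of $U_i(D^*)$ is at most the number of non-inliers in $P_i$. These numbers sum to at most $z$, so $D_0\le D^*$.

Call a piece from Round 3 \emph{small} if its radius is at most $2D^*$. All pieces formed there by $\cover$ are small, since $D_0\le D^*$. By Lemma~\ref{lem:bundle}, each of the $km$ sets $K_j\cap U_i(D_0)$ has at most $t-1\le\frac{\epsilon z}{km}$ points outside small pieces. So the small pieces contain at least $n-(1+\epsilon)z$ inliers.

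Let $K'_j\subseteq Q_{D^*}$ consist of the leaders of the small pieces that meet $K_j$. We have just shown that $w(\bigcup_jK'_j)\ge n-(1+\epsilon)z$. Each $K'_j$ has diameter at most $2D^*+D^*+2D^*=5D^*$. By Lemma~\ref{lem:cover}, $\cover(Q_{D^*},w,5D^*)$ removes at least this weight.
\end{proof}

Thus the algorithm returns $L\le12D^*\le24(1+\epsilon)L^*$, and Claims~\ref{clm:comm} and~\ref{clm:sound} bound the communication and the number of outliers. A step of $\cover$ compares at most $n$ balls. A step of $\bundle$ tries each remaining point as the leader, with its $t-1$ nearest remaining neighbors. So every party runs in time polynomial in $n$, $m$, $1/\epsilon$ and $\log\Delta$. This completes the proof of Theorem~\ref{thm:main}.

\section{Conclusion}

We proved the main theorem of Guo and Li by adding one step to ordinary two-level clustering: the local outliers are sent in equal bundles, tightest first. At every scale simultaneously, this loses less than one bundle per machine and cluster. It would be interesting to know whether an equally simple deterministic summary exists for $k$-median and $k$-means with outliers.

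\appendix
\section{Selecting a Single Guess in the Earlier Algorithm}\label{app:guess}

This appendix is for comparison only. Given a guess $L$, a machine in \cite{GL18} creates representatives as long as some ball of radius $2L$ holds more than $\epsilon z/(km)$ of its remaining points, and it drops the rest. The coordinator first tests that there are few representatives and then tries to cluster them. Both steps are proved to succeed when $L\ge L^*$. To avoid collecting a summary for every guess, the end of Section 2.2 of \cite{GL18} continues only with the smallest guess that passes the first test.

That guess can fail in the second step. Take $P=\{1,\dots,n\}$ on the line, with $\epsilon z\ge3km$ and $n>(1+\epsilon)z$. For every $L<1$, a ball of radius $2L$ around an input point holds at most three points. All summaries are then empty, so the first test passes. But all $n$ points have been dropped, and no solution is returned.

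Running every guess to the end is correct, and costs $O(\frac{km}{\epsilon}\cdot\frac{\log\Delta}{\epsilon})$ words. This is the bound listed for that algorithm in \cite[Table 2]{DHLYW23}. Algorithm~\ref{alg:main} attains the additive bound because Lemma~\ref{lem:success} needs only an upper bound on $D_0$.

\end{document}
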